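# Shortest Paths of Low-Rank-Plus-Diagonal Precision Matrices: Sharp Distortion of the Geodesic Temporal Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic graph factor models require every precision matrix to be low-rank-plus-diagonal (LRaD), and they charge each transition its squared affine-invariant distance. That distance is the length of a geodesic which generally leaves the model. We ask how long a transition must be if it stays inside, and we answer up to absolute constants. For dimension $p$ and rank $r$, we prove that (i) when $p\ge3r$ and $r$ exceeds an absolute constant, the shortest LRaD path between matrices at distance at most $x$ has worst-case length of order $\sqrt r+x\sqrt{\log r}$, for every $x>0$; (ii) allowing $k$ spare factors replaces $\log r$ by $\log(r/(k+1))$, as long as $k+1$ is at most a small fixed fraction of $r$; (iii) paths of rank $2r-1$ remove both the additive term and the logarithm; and (iv) no spare factor is needed when the endpoints have coherence bounded below $1/2$, a threshold that cannot be raised. The upper bounds involve no dimension, eigengap, or condition number.

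## I. Introduction

The precision matrix of a random vector encodes its partial-correlation graph, and penalized likelihood is the standard way to estimate it [1]. When the graph evolves, a second penalty ties neighboring time windows together [2]. That penalty decides which changes of a network count as small.

Peng and Shen [3] recently combined two structural choices in their dynamic elliptical graph factor model (DEGFM). Each precision matrix has the LRaD form $\Theta_t=Y_tY_t^\top+D_t$ with $r$ factors. The temporal penalty is $\sum_t d^2(\Theta_t,\Theta_{t+1})$, where $d$ is the affine-invariant distance on the whole positive definite cone. They interpret this penalty as the energy of the evolution $\Theta_{t+1}=\Theta_t^{1/2}\exp(H_t)\Theta_t^{1/2}$.

These choices need not be compatible, because a fraction of the increment $H_t$ usually leads out of the LRaD class. The simulations of [3] avoid the difficulty by freezing the diagonal and the column space of the factor. This suggests the following question.

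> *If the penalty regards two LRaD matrices as close, can one be deformed into the other by a short path of LRaD matrices? If not, how many spare factors repair this?*

The answer also determines whether the energy of a transition keeps its order of magnitude when the time windows are subdivided.

*Two obstructions.* We find that exactly two effects govern the worst case. *(i) Near-collisions.* Parts of the class that are far apart along the class can pass arbitrarily close to one another. *(ii) Sequential motion.* The geodesic changes all spectral scales simultaneously, whereas an LRaD path can be forced to change them one after another.

*Closest works and positioning.* Riemannian geometries for factor models have been built by placing metrics on their parameters [4], [5]. The identifiability and algebraic structure of these models are studied in [6]–[8], and [3] proves local identifiability under a transversality condition. Kerner, Pedersen, and Ruas [9] compare inner and outer distances on matrices of bounded rank. They obtain a ratio of at most $2\sqrt2$, in the Frobenius metric and without a free diagonal. Nesterov and Todd [10] compare central paths with geodesics of barrier metrics.

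The closest quantitative result is due to Sharon and Kuhnle [11]. They show that a straight segment of $p\times p$ positive definite matrices exceeds the affine-invariant distance by a worst-case factor $\Theta(\sqrt{\log p})$. A segment between LRaD matrices uses at most $2r$ factors, so this gives distortion $O(\sqrt{\log p})$ at doubled rank. We improve that bound to $2\sqrt2$, treat the original rank, and prove lower bounds that apply to all paths (Table I).

**Table I. Positioning with respect to the closest results.**

| Work | Paths | Metric | Length at distance $x$ |
|---|---|---|---|
| [9] | bounded rank, no diagonal | Frobenius | at most $2\sqrt2\,x$ |
| [11] | straight segments (rank $2r$) | affine-invariant | $O(x\sqrt{\log p})$ |
| This paper | shortest, rank $r$ | affine-invariant | $\Theta(\sqrt r+x\sqrt{\log r})$ |
| This paper | shortest, rank $2r-1$ | affine-invariant | $\Theta(x)$ |

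Three tools are borrowed. The matrix maximum of Section IV is the invariant join studied by Stott [12]. Replacing a determinant by its largest Cauchy–Binet term and arguing by exchanges is the idea behind valuated matroids [13]. The use of two mutually unbiased bases comes from uncertainty principles [14].

*Contributions.*

- *Distortion.* We determine the worst-case length of the shortest LRaD path at every distance scale (Theorem V.1).
- *Overparameterization.* We show that $r-1$ spare factors give constant distortion (Theorem V.2).
- *Incoherence.* Below coherence $1/2$, we prove global stability of the decomposition and constant distortion at rank $r$ (Theorem V.3). A cusp shows that the threshold is sharp (Proposition V.4).
- *Temporal energy.* We translate these results into bounds for the DEGFM penalty under refinement of the time grid (Corollary V.5).

Section II recalls the geometry, and Section III formulates the problem. Section IV constructs short paths. Section V states the main results, and Section VI concludes. The proofs are in the appendices.

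**Notation.** $\mathcal S^p_{++}$ is the positive definite cone, $\preceq$ is the Loewner order, and $\mathbf I$ is an identity matrix. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, entrywise for vectors. The letters $c,C,C_1,\dots$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## II. Preliminaries

### A. Affine-Invariant Geometry

A tangent vector $V$ at $X\in\mathcal S^p_{++}$ has norm $\|V\|_X=\|X^{-1/2}VX^{-1/2}\|_F$. Let $h(A,B)$ be the vector of logarithms of the eigenvalues of $A^{-1}B$, in nonincreasing order. The Riemannian distance is $d(A,B)=\|h(A,B)\|_2$, and all lengths refer to this metric. We use three standard facts; see [15] for background.

- **(G1)** Congruences and inversion are isometries, and closed bounded sets are compact. The geodesic between diagonal matrices interpolates their logarithms linearly.
- **(G2)** If $X\succeq X'\succ0$, then $\|V\|_X\le\|V\|_{X'}$. Hence adding a fixed positive semidefinite matrix to a path does not increase its length.
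- **(G3)** Taking a principal submatrix is $1$-Lipschitz, by eigenvalue interlacing. Taking a Schur complement is then $1$-Lipschitz by inversion invariance.

### B. Low-Rank-Plus-Diagonal Structure

For $q\ge0$, let
$$
\mathcal M^{p,q}=\{D+L:\ D\succ0\text{ diagonal},\ L\succeq0,\ \operatorname{rank}L\le q\}.
$$
For $q\le p$, requiring rank exactly $q$, as in [3], gives the same set: one can raise the rank by moving part of a diagonal entry into $L$. The closure $\overline{\mathcal M}^{p,q}$ in $\mathcal S^p_{++}$ is obtained by allowing $D\succeq0$.

The class is not geodesically convex. For example, let $u=e_1+e_2$ and $v=e_3+e_4$. The midpoint of $\mathbf I+uu^\top$ and $\mathbf I+vv^\top$ has exactly the edges $\{1,2\}$ and $\{3,4\}$, a pattern that one factor cannot produce.

The *coherence* of a decomposition is $\mu(D,L)=\max_iP_{ii}$, where $P$ is the orthogonal projector onto the range of $D^{-1/2}LD^{-1/2}$. This is the largest leverage score used in [3], [7], computed after rescaling the nodes so that $D=\mathbf I$. It is therefore independent of the units of the nodes.

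## III. Problem Formulation

### A. Intrinsic Distance and Distortion

Let $d_q(A,B)$ be the infimum of the lengths of paths from $A$ to $B$ in $\mathcal M^{p,q}$. Define $\bar d_q$ in the same way with $\overline{\mathcal M}^{p,q}$, so that $d\le\bar d_q\le d_q$. For $1\le r\le p$, the *distortion with $k$ spare factors* is
$$
\Delta_{p,r,k}(x)=\sup\{d_{r+k}(A,B):\ A,B\in\mathcal M^{p,r},\ d(A,B)\le x\}.
$$
A geodesically convex class would have $\Delta_{p,r,0}(x)=x$.

The set $\mathcal M^{p,r}$ is also the set of covariance matrices of classical factor analysis. Thus $d_r/\sqrt2$ is the Fisher–Rao distance within the Gaussian $r$-factor model, and our results apply to that model as well.

### B. Temporal Energy under Refinement

The least normalized energy of a transition spread over $T\ge2$ windows is
$$
\mathcal E_{q,T}(A,B)=(T-1)\inf\Big\{\sum_{t=1}^{T-1}d^2(\Theta_t,\Theta_{t+1}):\ \Theta_1=A,\ \Theta_T=B,\ \Theta_t\in\mathcal M^{p,q}\Big\}.
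$$
Without the LRaD constraint, it equals $d^2(A,B)$ for every $T$.

**Lemma III.1.** *For $A,B\in\mathcal M^{p,q}$, we have $d^2\le\mathcal E_{q,T}\le d_q^2$ for every $T$, and $\liminf_{T\to\infty}\mathcal E_{q,T}\ge\bar d_q^{\,2}$.*

*Proof.* See Appendix A.

## IV. Construction of Short LRaD Paths

The construction has two parts. We first bound the intrinsic distance by the ambient distance plus the change of the diagonal. We then show that all but $2r$ diagonal entries are controlled by the ambient distance.

### A. Paths from the Matrix Maximum

For $X,Z\succ0$, define
$$
X\vee Z=Z^{1/2}f(Z^{-1/2}XZ^{-1/2})Z^{1/2},\qquad f(t)=\max(t,1).
$$
Define $X\wedge Z$ likewise with the minimum. After any congruence that diagonalizes both matrices, these are the entrywise maximum and minimum. In particular, both operations are symmetric.

**Lemma IV.1 (cf. [12]).** *The map $(X,Z)\mapsto X\vee Z$ is $1$-Lipschitz in each argument. The matrix $X\vee Z-Z$ is positive semidefinite, and its rank is the number of positive eigenvalues of $X-Z$.*

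That number cannot grow when $X$ decreases or $Z$ increases. Monotone motions therefore preserve the rank constraint.

**Proposition IV.2.** *If $A=D+L$ and $B=D'+L'$ are LRaD decompositions of rank at most $q$, then*
$$
d_q(A,B)\le\sqrt2\,\big(d(A,B)+d(D,D')\big).
$$

*Proof.* See Appendix A for both statements.

### B. Exceptional Diagonal Entries

**Lemma IV.3 (Interlacing).** *Let $X=X_0+L$ and $X'=X_0'+L'$ be $n\times n$ matrices, where $X_0,X_0'\succ0$ and $L,L'\succeq0$ have rank at most $k$. Then, for $1\le j\le n-k$,*
$$
h_{j+k}(X_0,X_0')\le h_j(X,X'),\qquad h_{j+k}(X,X')\le h_j(X_0,X_0').
$$

*Proof.* See Appendix A.

Given decompositions $A=D+L$ and $B=D'+L'$ of rank at most $r$, put $g_i=\log(D'_{ii}/D_{ii})$. Let $S_+$ index the $r$ largest positive entries of $g$, or all positive entries if there are fewer. Define $S_-$ in the same way from $-g$.

Let $E$ equal $D'-D$ on $S_+$ and zero elsewhere. Let $E'$ equal $D-D'$ on $S_-$ and zero elsewhere. These diagonal matrices have rank at most $r$, with $0\preceq E\preceq B$ and $0\preceq E'\preceq A$. Applying Lemma IV.3 separately to the positive and negative entries of $g$ gives
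$$
d(D+E,D'+E')=d(D-E',D'-E)=\Big(\sum_{i\notin S_+\cup S_-}g_i^2\Big)^{1/2}\le d(A,B).\tag{1}
$$
Only the entries in $S_+\cup S_-$ remain to be moved.

## V. Theoretical Analysis

### A. Sharp Distortion of the LRaD Class

**Theorem V.1 (Distortion at every scale).** *Let $0\le k<r$ and $\kappa=r/(k+1)$.*

*(i) For all $A,B\in\mathcal M^{p,r}$,*
$$
d_{r+k}(A,B)\le12\Big(\sqrt r+d(A,B)\sqrt{\log_2(2\kappa)}\Big).
$$

*(ii) There are absolute constants $c,\kappa_0>0$ with the following property. If $\kappa\ge\kappa_0$ and $p\ge3r$, then for every $x>0$ there are $A,B\in\mathcal M^{p,r}$ with*
$$
d(A,B)\le x,\qquad \bar d_{r+k}(A,B)\ge c\big(\sqrt r+x\sqrt{\log\kappa}\big).
$$

*Under the hypotheses of (ii), it follows that*
$$
\Delta_{p,r,k}(x)\asymp\sqrt r+x\sqrt{\log\frac r{k+1}}\qquad\text{for all }x>0.
$$

*Proof.* See Appendices B and C.

*Interpretation.* The number of nodes does not enter the answer. At large distances, the class is distorted by the factor $\sqrt{\log r}$. At small distances, the distortion does not tend to zero: two matrices can be arbitrarily close while every LRaD path between them has length of order $\sqrt r$. Both lower bounds hold in the closed class, so neither is caused by the strict inequality $D\succ0$.

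### B. Benefit of Overparameterization

**Theorem V.2 (Constant distortion with spare factors).** *For all $A,B\in\mathcal M^{p,r}$,*
$$
d_{2r}(A,B)\le2\sqrt2\,d(A,B),\qquad d_{2r-1}(A,B)\le128\,d(A,B).
$$

*Proof.* See Appendix D.

Together with Theorem V.1(ii), this shows that the number of spare factors needed for a purely multiplicative bound is of order $r$. For $r=1$, none is needed.

### C. Incoherent Factors

**Theorem V.3 (Global stability below coherence $1/2$).** *Let $A=D+L$ and $B=D'+L'$ be LRaD decompositions of rank at most $r$ and coherence at most $\mu_0<1/2$. Then*
$$
d^2(D,D')\le\frac{90}{1-2\mu_0}\,d^2(A,B),\qquad d_r(A,B)\le\frac{16}{\sqrt{1-2\mu_0}}\,d(A,B).
$$

*Proof.* See Appendix E.

Uniqueness of the decomposition under conditions of this kind is classical [6], [7], and [3] bounds the differential of the parameterization from below. Theorem V.3 holds at every distance and needs no lower bound on the factor strengths. The next result shows what happens at the threshold.

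**Proposition V.4 (A cusp at coherence $1/2$).**

*(i) There is a smooth curve $\Theta(t)=D(t)+L(t)\in\mathcal M^{5,2}$, defined near $t=0$, whose coherence tends to $1/2$ as $t\to0$ and which satisfies, for small $t>0$,*
$$
d(\Theta(t),\Theta(-t))\le Ct^3,\qquad \bar d_2(\Theta(t),\Theta(-t))\ge ct^2.
$$

*(ii) If $r\ge2$ and $p\ge r+3$, then $\Delta_{p,r,0}(x)\ge cx^{2/3}$ for all small $x>0$.*

*Proof.* See Appendix F.

Thus Theorem V.3 has no analogue for any $\mu_0>1/2$, even among well-conditioned matrices. Moreover, for $p\ge r+3$, the ratio $d_r/d$ is bounded on $\mathcal M^{p,r}$ if and only if $r=1$.

### D. Consequences for the Temporal Energy

**Corollary V.5.**

*(i) Under the hypotheses of Theorem V.1(ii), the supremum of $\liminf_T\mathcal E_{r+k,T}(A,B)$ over $A,B\in\mathcal M^{p,r}$ with $d(A,B)\le x$ is of order $r+x^2\log\kappa$.*

*(ii) For all $A,B\in\mathcal M^{p,r}$ and all $T$, we have $d^2(A,B)\le\mathcal E_{2r,T}(A,B)\le8d^2(A,B)$.*

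*(iii) If every decomposition $\Theta_t=D_t+L_t$ has coherence at most $\mu_0<1/2$, then*
$$
\sum_t\|\log D_{t+1}-\log D_t\|_F^2\le\frac{90}{1-2\mu_0}\sum_td^2(\Theta_t,\Theta_{t+1}).
$$

*Proof.* Parts (i) and (ii) combine Lemma III.1 with Theorems V.1 and V.2. Part (iii) follows by summing Theorem V.3 over $t$. ∎

At rank $r$, a transition that is almost free in one step can have normalized energy of order $r$ on a fine grid. At working rank $2r$, refinement changes the energy of a transition between rank-$r$ models by a factor of at most $8$.

## VI. Discussion and Conclusion

We have determined how well the affine-invariant distance measures motion inside the LRaD class. In the worst case it underestimates that motion by a factor $\sqrt{\log r}$ and an additive term $\sqrt r$, independently of the dimension. Both losses disappear if the endpoints are incoherent or if the path may use $2r-1$ factors.

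**Limitations and future directions.** First, the constants in Theorem V.1(ii) are far from optimal, and its extremal pairs contain very strong factors. They do not conflict with the local statistical guarantees of [3]. Second, we determine the number of spare factors needed for a multiplicative bound only up to a constant; its exact value between $cr$ and $r-1$ is open. Third, the results are geometric. We do not show that an estimator using $d_r$, or a larger working rank, has smaller statistical error.

## Appendix A. Proofs of the Results of Sections III and IV

*Proof of Lemma III.1.* The triangle and Cauchy–Schwarz inequalities give $d^2\le\mathcal E_{q,T}$. Sampling a path at equal arc lengths gives $\mathcal E_{q,T}\le d_q^2$.

For the last claim, take nearly optimal sequences along a subsequence of $T$ that realizes the lower limit, which we may assume finite. Interpolate each by geodesics on the uniform grid of $[0,1]$. The resulting curves satisfy $\int\|\dot\gamma_T\|_{\gamma_T}^2=\mathcal E_{q,T}+o(1)$, so they are uniformly $\frac12$-Hölder. By Arzelà–Ascoli, a further subsequence converges uniformly. Every point of the limit is a limit of grid values and lies in $\overline{\mathcal M}^{p,q}$. By Cauchy–Schwarz and lower semicontinuity of length, the squared length of the limit is at most $\liminf_T\mathcal E_{q,T}$. ∎

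*Proof of Lemma IV.1.* The rank statement follows by simultaneous diagonalization. For the Lipschitz statement, symmetry and congruence reduce the problem to the map $X\mapsto f(X)$.

The function $f$ is the limit as $a\to\infty$ of $f_a(t)=(1+t^a)^{1/a}$, which satisfies $0\le tf_a'(t)/f_a(t)\le1$. At $X=\operatorname{diag}(\lambda_i)$, the differential of $f_a$ multiplies $V_{ij}$ by the divided difference of $f_a$ at $\lambda_i,\lambda_j$ [16, Thm. V.3.3]. In orthonormal coordinates for $\|\cdot\|_X$ and $\|\cdot\|_{f_a(X)}$, the multiplier is
$$
\frac{f_a(\lambda_i)-f_a(\lambda_j)}{\lambda_i-\lambda_j}\sqrt{\frac{\lambda_i\lambda_j}{f_a(\lambda_i)f_a(\lambda_j)}}
=\frac{\sinh\big(\frac12\log\frac{f_a(\lambda_i)}{f_a(\lambda_j)}\big)}{\sinh\big(\frac12\log\frac{\lambda_i}{\lambda_j}\big)}\in[0,1],
$$
with the limiting value when $\lambda_i=\lambda_j$. Hence each $f_a$ is $1$-Lipschitz, and so is $f$. ∎

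*Proof of Proposition IV.2.* Write $h=h(A,B)$ and $g_i=\log(D'_{ii}/D_{ii})$. Start from $(X,Z)=(A,D)$. Move $X$ along the geodesic to $A\wedge B$, and then move $Z$ along the geodesic to $D\vee D'$. These geodesics have lengths $\|h^-\|_2$ and $\|g^+\|_2$.

Throughout, $X\preceq A$, and $Z\succeq D$ is diagonal. Thus $X-Z\preceq L$ has at most $q$ positive eigenvalues. By Lemma IV.1, $X\vee Z$ traces a path in $\mathcal M^{p,q}$ from $A\vee D=A$ to $(A\wedge B)\vee(D\vee D')$, of length at most $\|h^-\|_2+\|g^+\|_2$.

Starting from $(B,D')$ gives a path from $B$ to the same point, of length at most $\|h^+\|_2+\|g^-\|_2$. Finally, $\|v^+\|_2+\|v^-\|_2\le\sqrt2\|v\|_2$ for every vector $v$. ∎

*Proof of Lemma IV.3.* Let $\lambda=\exp h_{j+k}(X_0,X_0')$. There is a subspace of dimension $j+k$ on which $z^\top X_0'z\ge\lambda z^\top X_0z$. Its intersection with $\ker L$ has dimension at least $j$, and there $z^\top X'z\ge\lambda z^\top Xz$. The Courant–Fischer theorem gives the first inequality. Exchanging $X$ and $X'$ gives the second. ∎

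## Appendix B. Proof of Theorem V.1(i)

Use the notation of Section IV-B, with $h=h(A,B)$ and $x=d(A,B)$. Write
$$
A^{-1/2}EA^{-1/2}=\sum_{j\le r}\lambda_ju_ju_j^\top,
$$
where the $u_j$ are orthonormal and $\lambda_1\ge\dots\ge\lambda_r\ge0$. Since $E\preceq B$,
$$
\log(1+\lambda_j)\le h_j^++1,\qquad\text{and hence}\qquad d(A,A+E)\le x+\sqrt r.\tag{2}
$$

*Step 1 (the $k$ leading directions).* Let $E_{[k]}=A^{1/2}\big(\sum_{j\le k}\lambda_ju_ju_j^\top\big)A^{1/2}$. Every point of the geodesic from $A$ to $A+E_{[k]}$ is $A$ plus a positive semidefinite matrix of rank at most $k$. This geodesic lies in $\mathcal M^{p,r+k}$ and has length at most $x+\sqrt r$.

*Step 2 (the remaining directions).* The segment
$$
(D+sE)+\big(L+(1-s)E_{[k]}\big),\qquad 0\le s\le1,
$$
joins $A+E_{[k]}$ to $A+E$ within $\mathcal M^{p,r+k}$. Its speed is $\big(\sum_{j>k}\lambda_j^2/(1+s\lambda_j)^2\big)^{1/2}$.

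Group the indices into the blocks $[n_l,2n_l)$, where $n_l=2^l(k+1)\le r$ and $l\ge0$. There are at most $\log_2(2\kappa)$ blocks. The speed is at most $\sum_l\sqrt{n_l}\,\lambda_{n_l}/(1+s\lambda_{n_l})$, so the length is at most
$$
\sum_l\sqrt{n_l}\log(1+\lambda_{n_l})\le\sum_l\sqrt{n_l}\,h^+_{n_l}+\sum_l\sqrt{n_l}.
$$
Monotonicity of $h$ gives $\sum_ln_l(h^+_{n_l})^2\le2x^2$. By Cauchy–Schwarz and a geometric sum, the length is at most $x\sqrt{2\log_2(2\kappa)}+3.5\sqrt r$.

*Step 3 (assembly).* Join $B$ to $B+E'$ in the same way. By (2) and its analogue for $B$, we have $d(A+E,B+E')\le3x+2\sqrt r$. Proposition IV.2 and (1) then give $d_r(A+E,B+E')\le\sqrt2(4x+2\sqrt r)$. The total length is at most
$$
\big(2+4\sqrt2+2\sqrt{2\log_2(2\kappa)}\big)x+(9+2\sqrt2)\sqrt r.
$$
Since $\log_2(2\kappa)\ge1$, the claim follows. ∎

## Appendix C. Proof of Theorem V.1(ii)

### A. A transfer lemma

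Very strong factors allow the coordinate vectors that generate the diagonal matrices to be replaced by arbitrary vectors. Given nonzero vectors $v_1,\dots,v_m$ spanning $\mathbb R^n$, let
$$
\mathcal F_\rho=\Big\{X\succ0:\ X=\sum_{i=1}^mc_iv_iv_i^\top+L,\ \ c_i\ge0,\ L\succeq0,\ \operatorname{rank}L\le\rho\Big\}.
$$
We call $(c,L)$ a *representation* of $X$. All summands are positive semidefinite, so the representations of a bounded set of matrices form a bounded set.

**Lemma C.1.** *Let $A,B\in\mathcal F_\rho$, and suppose that every path joining them in $\mathcal F_{\rho+k}$ has length at least $\ell$. If $m-n+\rho\le r$ and $n-\rho\le p-r$, then there are $A_\varepsilon,B_\varepsilon\in\mathcal M^{p,r}$ such that*
$$
\lim_{\varepsilon\to0}d(A_\varepsilon,B_\varepsilon)=d(A,B),\qquad\liminf_{\varepsilon\to0}\bar d_{r+k}(A_\varepsilon,B_\varepsilon)\ge\ell.
$$

*Proof. Step 1 (padding).* Repeating a vector increases $m$ without changing $\mathcal F_\rho$. Adding a new coordinate together with its unit vector increases both $m$ and $n$. In that case we replace $A,B$ by $A\oplus1,B\oplus1$, and the hypothesis on paths persists by (G3). We may therefore assume $m=p$ and $r=\rho+p-n$.

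After a congruence, the matrix $V$ with rows $v_i^\top$ has orthonormal columns. Complete it to an orthogonal matrix $[V,U]$.

*Step 2 (endpoints).* If $(c,L)$ represents $A$, set
$$
A_\varepsilon=\operatorname{diag}(c)+\varepsilon\mathbf I+VLV^\top+\varepsilon^{-2}UU^\top\in\mathcal M^{p,r},
$$
and define $B_\varepsilon$ likewise. With $W_\varepsilon=[V,\varepsilon U]$,
$$
W_\varepsilon^\top A_\varepsilon W_\varepsilon\to A\oplus\mathbf I,\qquad W_\varepsilon^\top B_\varepsilon W_\varepsilon\to B\oplus\mathbf I.
$$
The first claim follows from (G1).

*Step 3 (paths).* Suppose that, along a sequence $\varepsilon\to0$, paths $\gamma_\varepsilon$ of length at most $\ell'<\ell$ join $A_\varepsilon$ to $B_\varepsilon$ in $\overline{\mathcal M}^{p,r+k}$. Give them constant speed. By Arzelà–Ascoli, a subsequence of $W_\varepsilon^\top\gamma_\varepsilon W_\varepsilon$ converges to a path $Z$ from $A\oplus\mathbf I$ to $B\oplus\mathbf I$, of length at most $\ell'$.

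Since $W_\varepsilon^\top e_i\to(v_i,0)\ne0$, the diagonal coefficients and the transformed low-rank parts stay bounded. Passing to a further subsequence for each fixed $s$ gives
$$
Z(s)=\Big(\sum_ic_iv_iv_i^\top\Big)\oplus0+K,\qquad c_i\ge0,\quad K\succeq0,\quad\operatorname{rank}K\le r+k.
$$
The lower-right block $K_{22}=Z_{22}(s)$ is positive definite of order $p-n$. Hence $K_{11}-K_{12}K_{22}^{-1}K_{21}$ is positive semidefinite of rank at most $r+k-(p-n)=\rho+k$.

The Schur complement of $Z_{22}$ in $Z$ is therefore a path from $A$ to $B$ in $\mathcal F_{\rho+k}$. By (G3), its length is at most $\ell'$, a contradiction. ∎

### B. The additive term

**Proposition C.2.** *Let $N\ge2^{14}$ be a power of two, $\delta=2^{-7}$, $\rho=\delta^2N$, and $k\le\rho/4$. For every $x>0$, there are $3(N-\rho)$ nonzero vectors spanning $\mathbb R^{2N-\rho}$ and $A,B\in\mathcal F_\rho$ with $d(A,B)<x$, such that every path from $A$ to $B$ in $\mathcal F_{\rho+k}$ has length at least $\delta\sqrt\rho/8$.*

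*Proof.* Let $(a_i)$ be the standard basis of $\mathbb R^N$ and $(b_i)$ a normalized Hadamard basis, so that $\langle a_i,b_j\rangle^2=1/N$. Let $(f_i)$ be the standard basis of $\mathbb R^{N-\rho}$. For a small $\tau>0$, use the vectors
$$
(a_i,0),\qquad(b_i,\tau f_i),\qquad(0,f_i),\qquad1\le i\le N-\rho.
$$
Let $P$ and $Q$ project onto the spans of the last $\rho$ vectors $a_i$ and $b_i$, respectively.

Define $A$ by giving coefficient $1$ to the first and third families and $0$ to the second, with $L=P\oplus0$. Define $B$ in the same way from the second and third families, with $L=Q\oplus0$. Then $A=\mathbf I$, and $B\to\mathbf I$ as $\tau\to0$. Fix $\tau>0$ with $d(A,B)<x$.

For a representation in $\mathcal F_{\rho+k}$, let $\alpha_i,\beta_i$ be the coefficients of the first two families, extended by zero for $i>N-\rho$. Put $\tilde\alpha_i=\min(\alpha_i,2)$ and $\tilde\beta_i=\min(\beta_i,2)$. Let $\bar\alpha,\bar\beta$ be their means over $i\le N$, and let $\sigma_\alpha^2,\sigma_\beta^2$ be their variances. The representations of $A$ and $B$ have $\bar\beta=0$ and $\bar\beta=1-\delta^2$.

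*Step 1 ($\bar\beta$ cannot jump far).* The upper-right block of a represented matrix is $\tau\sum_i\beta_ib_if_i^\top+L_{12}$. For two representations of the same matrix, $\sum_i(\beta_i-\beta_i')b_if_i^\top$ therefore has rank at most $2(\rho+k)\le3\rho$. Thus $\beta$ and $\beta'$ differ in at most $3\rho$ positions, and
$$
|\bar\beta-\bar\beta'|\le6\delta^2<1/3.\tag{3}
$$

*Step 2 (the coefficients are nearly constant).* Consider a representation of a matrix $X$ with $d(\mathbf I,X)\le\delta\sqrt\rho/8$. Its upper-left block is
$$
X_{11}=\sum_i\alpha_ia_ia_i^\top+\sum_i\beta_ib_ib_i^\top+L_{11}.
$$
By (G3) and $\log(1+\delta)\ge\delta/2$, at most $\rho/16$ eigenvalues of $X_{11}$ lie outside $[1-\delta,1+\delta]$. Each of the two sums is at most $X_{11}$ in the Loewner order. Hence at most $\rho/16$ of the $\alpha_i$, and at most $\rho/16$ of the $\beta_i$, exceed $2$.

Let $\Pi$ project onto the vectors of $\ker L_{11}$ that are orthogonal to these exceptional eigenvectors and to these exceptional $a_i$ and $b_i$. Then
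$$
\operatorname{rank}(\mathbf I-\Pi)\le\rho+k+3\rho/16\le3\rho/2.
$$
Put $M_a=\sum_i\tilde\alpha_ia_ia_i^\top$, $M_b=\sum_i\tilde\beta_ib_ib_i^\top$, and $Z=\mathbf I-M_a-M_b$. Since $Z\Pi=(\mathbf I-X_{11})\Pi$, we have $\|Z\Pi\|_{\rm op}\le\delta$. Also $\|Z\|_{\rm op}\le3$, so
$$
\|Z\|_F^2\le\delta^2N+27\rho/2\le16\delta^2N.
$$
On the other hand,
$$
\|Z\|_F^2=\sum_{i,j}\langle a_i,Zb_j\rangle^2=\frac1N\sum_{i,j}(1-\tilde\alpha_i-\tilde\beta_j)^2=N\big[(1-\bar\alpha-\bar\beta)^2+\sigma_\alpha^2+\sigma_\beta^2\big].
$$
Hence $|1-\bar\alpha-\bar\beta|$, $\sigma_\alpha$, and $\sigma_\beta$ are all at most $4\delta$.

*Step 3 (intermediate values are excluded).* Suppose in addition that $\bar\beta\in[1/3,2/3]$. Then both $1-\bar\beta$ and $1-\bar\alpha$ are at least $1/4$. Since $M_aP=0$,
$$
(1-\bar\beta)P=ZP+(M_b-\bar\beta\mathbf I)P,\qquad\|(M_b-\bar\beta\mathbf I)P\|_F^2=\rho\sigma_\beta^2.
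$$
Multiplying by $\Pi$ gives $\|\Pi P\|_F\le4(\delta+4\delta)\sqrt\rho=20\delta\sqrt\rho$. The same bound holds for $Q$. Using $\operatorname{tr}(PQ)=\rho^2/N=\delta^2\rho$, we obtain
$$
2\rho(1-400\delta^2)\le\operatorname{tr}\big[(\mathbf I-\Pi)(P+Q)\big]\le\|\mathbf I-\Pi\|_F\|P+Q\|_F\le\rho\sqrt{3(1+\delta^2)}.
$$
The left side exceeds $1.9\rho$ and the right side is less than $1.8\rho$, which is impossible.

*Step 4 (connectedness).* Suppose that a path $X(s)$, $s\in[0,1]$, joins $A$ to $B$ in $\mathcal F_{\rho+k}$ and has length less than $\delta\sqrt\rho/8$. Consider the set of times at which some representation has $\bar\beta\le1/3$, and the set at which some representation has $\bar\beta\ge2/3$.

Both sets are nonempty. They are closed, because representations are bounded and their constraints are closed. They cover $[0,1]$ by Step 3 and are disjoint by (3). This contradicts the connectedness of $[0,1]$. ∎

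### C. The logarithmic term

We need a matrix all of whose minors are nearly as large as its singular values allow.

**Lemma C.3.** *Let $h_1\ge\dots\ge h_n$ and $H_j=h_1+\dots+h_j$, with $H_0=0$. There is an $n\times n$ matrix $G$ with singular values $e^{h_i/2}$ such that, whenever $|I|=|J|=j$,*
$$
e^{H_j-C_1n}\le(\det G_{IJ})^2\le e^{H_j}.
$$

*Proof.* The upper bound holds for every matrix with these singular values.

Let $\xi_j$ be the absolute determinant of a $j\times j$ corner of a Haar orthogonal matrix of order $n$. It has the law of $|\det\Gamma_0|/\det(\Gamma^\top\Gamma)^{1/2}$, where $\Gamma$ is an $n\times j$ standard Gaussian matrix and $\Gamma_0$ is its top square block.

Now $|\det\Gamma_0|$ is distributed as a product of independent variables $\chi_1,\dots,\chi_j$, and $\mathbb E\chi_i^{-1/2}\le Ci^{-1/4}$. Also $\mathbb E\det(\Gamma^\top\Gamma)\le n^j$, by Hadamard's inequality. The Cauchy–Schwarz and Jensen inequalities, together with $n^j/j!\le e^n$, give
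$$
\mathbb E\,\xi_j^{-1/4}\le\big(C^j(n^j/j!)^{1/4}\big)^{1/2}\le e^{C'n}.
$$

Take $G=O_1\operatorname{diag}(e^{h_i/2})O_2$ with independent Haar matrices, and let $W$ consist of the columns $J$ of $\operatorname{diag}(e^{h_i/2})O_2$. Given $O_2$, the variable $|\det G_{IJ}|$ has the law of $\xi_j\det(W^\top W)^{1/2}$. By the Cauchy–Binet formula,
$$
\det(W^\top W)^{1/2}\ge e^{H_j/2}\,|\det(O_2)_{\{1,\dots,j\},J}|.
$$
Therefore $\mathbb E\big(e^{-H_j/2}|\det G_{IJ}|\big)^{-1/4}\le e^{2C'n}$. Sum over the at most $4^n$ pairs $(I,J)$, and choose a realization for which the sum is at most its mean. ∎

**Proposition C.4.** *Let $n_0=4(k+1)$ and $R\ge C_2n/\sqrt{n_0}$, where $C_2$ is a sufficiently large absolute constant. There are $2n$ nonzero vectors spanning $\mathbb R^n$ and $A,B\in\mathcal F_0$ with*
$$
d(A,B)\le R\sqrt{\log(1+n/n_0)},
$$
*such that every path from $A$ to $B$ in $\mathcal F_k$ has length at least $\frac R{48}\big(\log_8(1+n/n_0)-1\big)$.*

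*Proof.* Apply Lemma C.3 with the strictly decreasing sequence $h_i=R/\sqrt{n_0+i}$. Use the standard basis vectors $a_i$ and the columns $b_i$ of $G$. The matrices $A=\mathbf I$ and $B=GG^\top$ lie in $\mathcal F_0$, and
$$
d^2(A,B)=\sum_ih_i^2\le R^2\log(1+n/n_0).
$$

*Step 1 (types).* Call a pair $(I,J)$ of subsets of $\{1,\dots,n\}$ a *basis* if $|I|+|J|=n$. For $\alpha,\beta\in\mathbb R^n$, set
$$
X(\alpha,\beta)=\sum_ie^{\alpha_i}a_ia_i^\top+\sum_ie^{\beta_i}b_ib_i^\top,\qquad
\Psi(\alpha,\beta)=\max_{(I,J)}\Big[\sum_{i\in I}\alpha_i+\sum_{i\in J}\beta_i+H_{|J|}\Big],
$$
where the maximum is over bases. By the Cauchy–Binet formula,
$$
\det X(\alpha,\beta)=\sum_{(I,J)}\exp\Big(\sum_{i\in I}\alpha_i+\sum_{i\in J}\beta_i\Big)(\det G_{I^cJ})^2.
$$
There are at most $4^n$ terms, so Lemma C.3 gives
$$
|\log\det X(\alpha,\beta)-\Psi(\alpha,\beta)|\le Cn.\tag{4}
$$
A representation $X=X(\alpha,\beta)+L$ in $\mathcal F_k$ has *type* $j$ if some maximizing basis has $|J|=j$. We claim that, for matrices $X,X'$ with representations of types $j,j'$,
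$$
n_0+j'\ge8(n_0+j)\quad\Longrightarrow\quad d(X,X')\ge R/48.\tag{5}
$$

To prove this, put $u=n_0+j$, so that $n\ge7u$. Write $X_0=X(\alpha,\beta)$ and $X_0'=X(\alpha',\beta')$ for the two representations without their low-rank parts. Fix maximizing bases $(I,J)$ and $(I',J')$ with $|J|=j$ and $|J'|=j'$.

*Step 2 (exchanges).* Define
$$
\psi(t)=\Psi\big(\max(\alpha,\alpha'+t),\max(\beta,\beta'+t)\big).
$$
This is a maximum over bases whose members are each marked *old*, with weight $\alpha_i$ or $\beta_i$, or *new*, with weight $\alpha_i'+t$ or $\beta_i'+t$. The value of a marked basis is affine in $t$, and its slope is the number of new members. Thus $\psi$ is convex and piecewise linear, with slopes increasing from $0$ to $n$.

Let $t_1$ be the first point at which the right slope is at least $u$. Let $t_2$ be the last point at which the left slope is at most $n-u$. At $t_1$, some optimal marked basis $(I_1,J_1)$ has fewer than $u$ new members. At $t_2$, some optimal marked basis $(I_2,J_2)$ has fewer than $u$ old members.

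First, $|J_1|\le j+u$. Otherwise there are an old $b\in J_1\setminus J$ and an index $a\in I\setminus I_1$. Exchanging them in $(I,J)$ and in $(I_1,J_1)$, optimality gives
$$
\beta_b+h_{j+1}\le\alpha_a\le\beta_b+h_{|J_1|}.
$$
This contradicts $|J_1|>j+1$.

Second, $|J_2|\ge j'-u$. Otherwise there are a new $a\in I_2\setminus I'$ and an index $b\in J'\setminus J_2$. Exchanging them in $(I_2,J_2)$ and in $(I',J')$ gives
$$
\beta_b'+h_{|J_2|+1}\le\alpha_a'\le\beta_b'+h_{j'}.
$$
This contradicts $|J_2|+1<j'$.

Consequently $n_0+|J_1|\le2u$ and $n_0+|J_2|\ge7u$. Both $I_1\setminus I_2$ and $J_2\setminus J_1$ therefore have at least $5u$ elements. Choose $a\in I_1\setminus I_2$ that is old at $t_1$, and $b\in J_2\setminus J_1$ that is new at $t_2$. Exchanging the old $a$ and the new $b$ in the two marked bases gives
$$
\beta_b'+t_1+h_{|J_1|+1}\le\alpha_a\le\beta_b'+t_2+h_{|J_2|}.
$$
Hence
$$
w:=t_2-t_1\ge\frac R{\sqrt{3u}}-\frac R{\sqrt{7u}}\ge\frac R{6\sqrt u}.\tag{6}
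$$
On $(t_1,t_2)$, all slopes of $\psi$ lie in $[u,n-u]$.

*Step 3 (from slopes to eigenvalues).* Let $\eta=h(X_0,X_0')$ and
$$
\varphi(t)=\log\det X_0+\sum_i(t+\eta_i)^+.
$$
The function $\varphi$ is within $n\log2$ of $\log\det(X_0+e^tX_0')$. The coefficients of $X_0+e^tX_0'$ are within a factor $2$ of the exponentiated weights defining $\psi(t)$. By (4), it follows that $|\varphi-\psi|\le C_3n$.

Take $C_2=96C_3$. Then (6) gives $uw\ge16C_3n$. On $[t_1,t_1+w/4]$, the function $\varphi$ increases by at least $uw/4-2C_3n\ge uw/8$. By convexity, its left slope at $t_1+w/4$ is at least $u/2$. Thus at least $u/2$ entries of $\eta$ lie in $[-t_1-w/4,\infty)$.

The same argument, applied to the concave function $nt-\varphi(t)$ on $[t_2-w/4,t_2]$, shows that at least $u/2$ entries lie in $(-\infty,-t_2+w/4]$.

By Lemma IV.3 and $k\le u/4$, each of these half-lines contains at least $u/4$ entries of $h(X,X')$. They are separated by $w/2$, so one of them is at distance at least $w/4$ from zero. Therefore
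$$
d(X,X')\ge\frac{\sqrt u}2\cdot\frac w4\ge\frac R{48},
$$
which proves (5).

*Step 4 (counting scales).* Take a path of length $\ell<\infty$ from $A$ to $B$ in $\mathcal F_k$, and add $\varepsilon(A+B)$ to it. By (G2), its length does not increase. Every point now has a representation with positive coefficients. For small $\varepsilon$, the endpoints have representations of types $0$ and $n$.

Cut the path into $M=\lfloor48\ell/R\rfloor+1$ arcs of length less than $R/48$, and choose a type at each interior division point. By (5), the quantity $n_0+j$ grows by a factor less than $8$ along each arc. Hence $8^M\ge1+n/n_0$, which gives the stated bound on $\ell$. ∎

### D. Completion of the proof

Assume $\kappa\ge2^{17}$, and choose a power of two $N$ with $r/2<N\le r$. Proposition C.2 applies. Its parameters satisfy
$$
m-n+\rho=N-\rho\le r,\qquad n-\rho=2(N-\rho)\le p-r.
$$
By Lemma C.1, for every $x>0$ there is a pair in $\mathcal M^{p,r}$ with $d\le x$ and $\bar d_{r+k}\ge2^{-18}\sqrt r$. This proves the theorem when $x\le\sqrt{r/\log\kappa}$.

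For larger $x$, put
$$
\Lambda=\lceil\kappa^{1/4}\rceil,\qquad n=\Lambda n_0,\qquad R=\frac x{2\sqrt{\log(1+\Lambda)}}.
$$
If $\kappa_0$ is large enough, then $n\le r$ and
$$
\frac R{\sqrt{n_0}}\ge\frac{\sqrt\kappa}{4\sqrt{\log\kappa\,\log(1+\Lambda)}}\ge C_2\Lambda.
$$
Proposition C.4 applies, and so does Lemma C.1 with $m=2n$ and $\rho=0$. We obtain a pair with $d\le x$ and $\bar d_{r+k}\ge cx\sqrt{\log\kappa}$. In this range $x\sqrt{\log\kappa}\ge\sqrt r$, which completes the proof. ∎

## Appendix D. Proof of Theorem V.2

Use the notation of Section IV-B, with $x=d(A,B)>0$. The decompositions
$$
A=(D-E')+(L+E'),\qquad B=(D'-E)+(L'+E)\tag{7}
$$
have rank at most $2r$. Proposition IV.2 and (1) give $d_{2r}(A,B)\le2\sqrt2\,x$.

For rank $2r-1$, write $L=YY^\top$ and $L'=Y'Y'^\top$ with $p\times r$ factors. We may assume that neither factor has a zero row. Indeed, moving the factors along short segments changes $d$ and $d_{2r-1}$ by arbitrarily little.

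*Step 1 (two preliminary bounds).* Perform the transfers in (7) at all but one index of each nonempty set $S_\pm$. The resulting ranks are at most $2r-1$, and the diagonals are at distance at most $x+2\|g\|_\infty$. Proposition IV.2 gives
$$
d_{2r-1}(A,B)\le2\sqrt2\,(x+\|g\|_\infty).\tag{8}
$$

Alternatively, at each of the omitted indices, raise the smaller diagonal entry linearly to the larger one. This adds to $A$ a matrix of rank at most one that is bounded by $B$, so the segment has length at most $\log(1+e^x)\le x+1$. The same holds for $B$. The new endpoints are at distance at most $3x+2$, and their diagonals are at distance at most $x$. Hence
$$
d_{2r-1}(A,B)\le2(x+1)+\sqrt2(4x+2)\le8x+5.\tag{9}
$$

Inequality (9) proves the theorem if $x\ge1/24$, and (8) proves it if $\|g\|_\infty\le6x$.

*Step 2 (the remaining case).* Suppose that $x<1/24$ and that $|g_i|>6x$ for some $i$. Exchange $A$ and $B$ if necessary, and rescale, so that $D_{ii}=1$ and $D'_{ii}=1-\tau$ with $0<\tau<1$. With $\varepsilon=2x<1/12$,
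$$
\|B-A\|_A\le xe^x\le\varepsilon,\qquad\tau\ge1-e^{-3\varepsilon}\ge2\varepsilon.
$$

Rotate the factors so that their $i$-th rows are $(a,0,\dots,0)$ and $(b,0,\dots,0)$, with $a,b>0$. Let $y,y'$ be their first columns. Then $L=yy^\top+L_1$ and $L'=y'y'^\top+L_1'$, where $L_1,L_1'\succeq0$ have rank at most $r-1$. Put $v=(B-A)e_i$ and
$$
w=by'-ay=(L'-L)e_i=\tau e_i+v.
$$
Since $A_{ii}=1+a^2$ and $A\succeq D$,
$$
|v_i|\le\varepsilon(1+a^2),\qquad\|A^{-1/2}v\|_2\le\varepsilon\sqrt{1+a^2},\qquad\|A^{-1/2}e_i\|_2\le1.
$$
From $b^2-a^2=\tau+v_i$ and $\varepsilon\le\tau/2\le1/2$, we get $b^2\ge(a^2+\tau)/2\ge\tau(1+a^2)/2$. Therefore $K=ww^\top-\tau^2e_ie_i^\top$ satisfies
$$
\|K\|_A\le2\tau\varepsilon\sqrt{1+a^2}+\varepsilon^2(1+a^2)\le\tfrac52\varepsilon\tau(1+a^2)\le5\varepsilon b^2.\tag{10}
$$

*Step 3 (saving one factor).* For $s\in[0,1]$, let $\sigma_s=(1-s)b^2+sa^2$ and $\phi(s)=s(1-s)/\sigma_s$. Consider the path
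$$
X_s=(1-s)A+sB-\phi(s)K
$$
from $A$ to $B$. With $z_s=(1-s)by+say'$, direct expansion gives
$$
(1-s)yy^\top+sy'y'^\top-\phi(s)ww^\top=z_sz_s^\top/\sigma_s.
$$
Consequently
$$
X_s=\big[(1-s)D+sD'+\phi(s)\tau^2e_ie_i^\top\big]+\big[z_sz_s^\top/\sigma_s+(1-s)L_1+sL_1'\big]\in\mathcal M^{p,2r-1}.
$$

The function $1/\phi(s)=b^2/s+a^2/(1-s)$ is convex and at least $b^2$. Hence $\phi\le1/b^2$, and $\phi$ has total variation at most $2/b^2$. By (10), $\|X_s-A\|_A\le6\varepsilon\le1/2$, so $X_s\succeq A/2$. By (G2), the length is at most $2(\varepsilon+10\varepsilon)=44x$. ∎

## Appendix E. Proof of Theorem V.3

Write $h=h(A,B)$, $x=d(A,B)$, and $g_i=\log(D'_{ii}/D_{ii})$. Let $P,P'$ be the projectors defining the two coherences, and put $Q=\mathbf I-P$ and $Q'=\mathbf I-P'$.

*Step 1 (large entries of $g$).* Fix $t\ge2$. Let $S=\{i:g_i>t\}$, with coordinate projector $\Pi_S$. The submatrix $Q_{SS}$ has eigenvalues in $[0,1]$ and trace at least $|S|/2$. Hence at least $|S|/3$ of its eigenvalues are at least $1/4$, and the same is true of $Q\Pi_SQ$.

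Let $u$ lie in the span of the corresponding eigenvectors of $Q\Pi_SQ$, and put $z=D^{-1/2}u$. Then $Qu=u$, so
$$
z^\top Az=\|u\|_2^2,\qquad z^\top Bz\ge z^\top D'z\ge e^tu^\top\Pi_Su\ge e^t\|u\|_2^2/4.
$$
Thus at least $|S|/3$ entries of $h$ are at least $t-\log4>0.3t$. Exchanging $A$ and $B$ and adding the two counts gives
$$
\#\{i:|g_i|>t\}\le3\,\#\{j:|h_j|>0.3t\},\qquad t\ge2.
$$
Therefore
$$
\sum_{|g_i|>2}g_i^2=\int_0^\infty2t\,\#\{i:|g_i|>\max(t,2)\}\,dt\le\frac3{0.09}x^2\le34x^2.\tag{11}
$$
In particular, the number $m$ of these entries is at most $9x^2$.

*Step 2 (small entries of $g$).* Let
$$
\Gamma=D^{-1/2}(D'-D)D'^{-1/2}=\operatorname{diag}\big(2\sinh(g_i/2)\big).
$$
The matrices $K=A^{1/2}D^{-1/2}Q$ and $K'=B^{1/2}D'^{-1/2}Q'$ are contractions, since $K^\top K=Q$ and $K'^\top K'=Q'$. Because $QD^{-1/2}L=0$ and $L'D'^{-1/2}Q'=0$,
$$
Q\Gamma Q'=K^\top A^{-1/2}(B-A)B^{-1/2}K'.
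$$
The middle factor equals $Z-Z^{-\top}$ with $Z=A^{-1/2}B^{1/2}$, so its singular values are $2\sinh(|h_j|/2)$.

Let $\Gamma_0$ be $\Gamma$ with the $m$ large entries set to zero. Then $Q\Gamma_0Q'$ has operator norm at most $2\sinh1$, and it differs from $Q\Gamma Q'$ by a matrix of rank at most $m$. Interlacing of singular values and convexity of $\sinh$ on $[0,1]$ give
$$
\|Q\Gamma_0Q'\|_F^2\le4m\sinh^21+\sum_j\min\{2\sinh1,\,2\sinh(|h_j|/2)\}^2\le(4m+x^2)\sinh^21\le56x^2.
$$
Since $\Gamma_0$ is diagonal, we also have
$$
\|Q\Gamma_0Q'\|_F^2\ge\|\Gamma_0\|_F^2-\|P\Gamma_0\|_F^2-\|\Gamma_0P'\|_F^2\ge(1-2\mu_0)\sum_{|g_i|\le2}g_i^2.
$$
Together with (11), these bounds yield $\|g\|_2^2\le90x^2/(1-2\mu_0)$. The bound on $d_r$ follows from Proposition IV.2, since $\sqrt2(1+\sqrt{90})<16$. ∎

## Appendix F. Proof of Proposition V.4

*(i)* Let $Y(t)$ have the rows
$$
(1+t,-t),\quad(1-t,t),\quad(1,1+t),\quad(1,1-t),\quad(t^2,0).
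$$
Put $L(t)=Y(t)Y(t)^\top$, and choose $D(t)$ so that every diagonal entry of $\Theta(t)$ equals $3$. Then $D(0)=\operatorname{diag}(2,2,1,1,3)\succ0$. The range of $D(0)^{-1/2}Y(0)$ is spanned by $e_1+e_2$ and $e_3+e_4$, so the coherence tends to $1/2$.

The off-diagonal entries are
$$
\begin{gathered}
\Theta_{12}=1-2t^2,\quad\Theta_{34}=2-t^2,\quad\Theta_{13}=\Theta_{24}=1-t^2,\quad\Theta_{14}=\Theta_{23}=1+t^2,\\
\Theta_{35}=\Theta_{45}=t^2,\quad\Theta_{15}=t^2+t^3,\quad\Theta_{25}=t^2-t^3.
\end{gathered}
$$
Hence $d(\Theta(t),\Theta(-t))=O(t^3)$.

For distinct indices, define the tetrad $[ij|kl]=\Theta_{ik}\Theta_{jl}-\Theta_{il}\Theta_{jk}$. Along the curve,
$$
[12|35]=-2t^3-2t^4,\qquad[12|34]=-4t^2,\qquad[14|35]=-t^2+O(t^3).
$$
The first tetrad has opposite signs at $\Theta(t)$ and $\Theta(-t)$, so it vanishes somewhere on every path between them.

At any point of $\overline{\mathcal M}^{5,2}$ with factor rows $y_i$, we have $[ij|kl]=\det(y_i,y_j)\det(y_k,y_l)$. Thus $[12|35]=0$ forces $[12|34]=0$ or $[14|35]=0$. Both of these tetrads are Lipschitz near $\Theta(0)$ and have magnitude of order $t^2$ at $\Theta(t)$. Every path in $\overline{\mathcal M}^{5,2}$ between the two points therefore has length at least $ct^2$.

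*(ii)* Apply Lemma C.1 to the pair in (i), with $m=n=5$, $v_i=e_i$, $\rho=2$, and $k=0$. Choose $t$ to be a small constant multiple of $x^{1/3}$. ∎
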